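# On Lattice-Based Non-automatizability of Resolution under Independent Masking

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study proof search for resolution in PAC-Semantics, where the algorithm receives examples from an unknown distribution and each attribute is revealed independently with probability $\mu$. Juba gave a quasipolynomial-time algorithm for affine distributions, proved cryptographic hardness for Frege systems, and asked what happens to resolution when the distribution is unrestricted. We show that for every constant $\mu<1$, a polynomial-time algorithm for all distributions would solve $n$-dimensional Learning With Errors (LWE), with a sufficiently large polynomial modulus, in time $2^{O(\sqrt n\log n)}$. More generally, if LWE requires time $2^{n^\alpha}$ for some $\alpha>1/2$, then no algorithm handles refutations of size $N$ in time $2^{O(\log^c N)}$ for any $c<2\alpha$. This holds even when 99% of the attributes are revealed and the refutations use no learned premises. The main tool is a leakage-resilient encoding of lattice witnesses whose soundness can be proved in resolution. Whether time $2^{O(\log^2N)}$ is attainable remains open.

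## 1 Introduction

Data can make reasoning easier. Given complete examples from a distribution, we can estimate how often a query holds without proving anything, an observation that underlies the work of Khardon and Roth [20]. Given no information at all, we are back to theorem proving. Between these extremes lies the model of Decatur and Gennaro [13], in which each attribute of each example is revealed independently with probability $\mu$. In Valiant's PAC-Semantics [27], the corresponding proof search problem is to distinguish queries that are often true from queries that have a short refutation, possibly from premises that the examples witness [17]. A proof system for which this can be done efficiently is *PAC-automatizable*.

Juba proved two contrasting results about this model. For *affine* distributions, which are uniform over the solutions of a system of parity constraints, resolution is PAC-automatizable in quasipolynomial time [19]. For the same distributions, $TC_0$-Frege and bounded-depth Frege are not, under suitable assumptions on factoring [18]. The second result starts from the hard formulas of Bonet et al. [11, 10] and replaces each secret bit by a long parity, as in leakage-resilient cryptography [16]. The masked examples can then be simulated without the secret. The main question left open in [18] is whether resolution is automatizable, or quasi-automatizable, over arbitrary distributions.

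There are two obstacles to a negative answer. First, the hardness results for automatizing resolution, due to Alekhnovich and Razborov [1] and Atserias and Müller [6], distinguish short refutations from long ones (see [2] for a recent account). Here we must distinguish short refutations from satisfiable formulas. Without examples, this is the *weak* automatizability problem [4]. The published evidence for its hardness that we know of comes from parity and mean-payoff games [7, 5]. Cryptographic arguments, including the lattice-based one of Arteche, Carenini, and Gray [3], have addressed Frege systems.

The second obstacle is the main subject of this work. Even a formula that is hard without examples may be easy with them, since a few masked copies of a satisfying assignment reveal all of it. The parity encoding is no remedy for resolution, because substituting parities of length $\ell$ into a clause of width $w$ produces $2^{(\ell-1)w}$ clauses. Moreover, the probability that any given clause is false can be estimated from masked examples in polynomial time, for every distribution [23]. So whatever encoding we choose, the algorithm can measure each line of a potential proof against the data.

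We show that the examples can nevertheless be made useless. From a *worst-case* instance of the approximate closest vector problem in a $q$-ary lattice of dimension $n$, with $q$ polynomial, we construct a CNF $\varphi$ of size at most $N=2^{O(\sqrt n\log n)}$ and a distribution $D_0$ that we can sample. If the target is far from the lattice, then $\varphi$ has a resolution refutation of size $N$. If the target is close, then masked examples from $D_0$ are exponentially close to masked examples from a distribution that satisfies $\varphi$ with probability at least $1-1/n$ (Theorem 11).

It follows that if LWE requires time $2^{n^\alpha}$ for some $\alpha>1/2$, then resolution is not PAC-automatizable in polynomial time over arbitrary distributions, for any constant $\mu<1$. The same assumption rules out time $2^{O(\log^cN)}$ for $c<2\alpha$ (Corollary 13). This conditionally answers the polynomial-time form of Juba's question, and it does so under the masking process of his positive result. It settles only part of the quasipolynomial form.

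The encoding writes the claim that the target is close to the lattice as a chain of similar claims about random intermediate points. Resolution can traverse the chain one link at a time, so the length of the chain costs it little. A simulator without the witness can produce a chain that is correct except for *any one link of its choice*. The re-randomization that permits this comes from the zero-knowledge proofs for lattice problems [14, 22].

A broken link is occasionally exposed by the mask, and polynomially many examples would suffice to notice. We therefore let the real distribution break links too, rarely but in large numbers. Using a dual polynomial for OR [24, 26, 12], we arrange that the two patterns of broken links look identical on every small set of links, in the sense of the bounded indistinguishability of Bogdanov et al. [9]. Thus the reduction depends on the tolerance for error that distinguishes PAC-Semantics from classical logic.

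## 2 Preliminaries

### 2.1 PAC-Semantics

**Definition 1 (Validity [27])** *A formula $\varphi$ is* $p$-valid *under a distribution $D$ on Boolean assignments if $\Pr_{x\sim D}[\varphi(x)=1]\ge p$.*

We place no restriction on $D$. The *distance* between two distributions is their total variation distance.

### 2.2 Model of partial information

**Definition 2 (Independent masking [13])** *For $\mu\in(0,1)$, an example from $M_\mu(D)$ is obtained by drawing $x\sim D$ and replacing each coordinate by $*$ independently with probability $h=1-\mu$.*

We take $\mu$ to be rational. A CNF is *witnessed* by a masked example if each of its clauses contains a literal that is revealed and true.

**Definition 3 (PAC-automatizability [18])** *Fix $\mu,\epsilon\in(0,1)$. Resolution is* PAC-automatizable under $M_\mu$ in time $T(N,1/\gamma,1/\delta)$ *if a single algorithm does the following for every distribution $D$. It receives $N,\gamma,\delta$, a CNF $\varphi$ of size at most $N$, and access to $M_\mu(D)$. Within the stated time, and with probability at least $1-\delta$, it*

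- *accepts if $\varphi$ is $(\epsilon+\gamma)$-valid under $D$, and*
- *rejects if $\varphi\wedge\psi$ has a refutation of size at most $N$, for some CNF $\psi$ that is witnessed with probability at least $1-\epsilon+\gamma$.*

Our results hold for each fixed $\epsilon$. We always take $\psi$ to be empty, $\gamma=\min(\epsilon,1-\epsilon)/2$, and $\delta=1/10$. We write $T(N)$ for the resulting time bound.

### 2.3 Resolution

Clauses are sets of literals. There are two rules of inference.

- (Cut) From $C\vee x$ and $C'\vee\neg x$, infer $C\vee C'$.
- (Weakening) From $C$, infer any clause containing $C$.

A *refutation* of a CNF is a derivation of the empty clause from its clauses. The *size* of a CNF or derivation is its number of clauses plus its number of occurrences of literals.

### 2.4 The lattice assumption and propositional encoding

Let $q$ be a prime. For $a\in\mathbb Z_q$, let $|a|$ be the least absolute value of an integer congruent to $a$. This satisfies the triangle inequality. For $v\in\mathbb Z_q^n$, let $\|v\|_\infty=\max_i|v_i|$.

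**Definition 4 (Closest vectors in $q$-ary lattices)** *An instance of* $\mathrm{GapCVP}_q$ *consists of $A\in\mathbb Z_q^{n\times n}$, $t\in\mathbb Z_q^n$, and an integer $1\le B<q$. It is* close *if $\|t-As\|_\infty\le B$ for some $s$, and* far *if $\|t-As\|_\infty>n^{11}B$ for every $s$. The problem is to distinguish these cases.*

We have not optimized the factor $n^{11}$. Far instances have short certificates, by the following transference theorem.

**Theorem 5 (Håstad [15])** *Let $\Lambda\subset\mathbb R^n$ be a full-rank lattice and $t\notin\Lambda$. There is a nonzero vector $y$ in the dual lattice such that*
$$\mathrm{dist}(y\cdot t,\mathbb Z)\ \ge\ \|y\|_2\,\frac{\mathrm{dist}_2(t,\Lambda)}{6n^2+1}.$$

Apply this to $\Lambda=A\mathbb Z^n+q\mathbb Z^n$ and put $w=qy$. Since $\|w\|_2\ge\|w\|_1/\sqrt n$, every far instance has a vector $w\in\mathbb Z^n$ with
$$w^{\mathsf T}A\equiv0\pmod q\qquad\text{and}\qquad |w\cdot t|>\tfrac17n^{8.5}B\,\|w\|_1.\tag{1}$$

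By *LWE* we mean the following case of Regev's problem [25]. Fix a polynomially bounded prime modulus $q\ge n^{25}$, and an error distribution with $\|e\|_\infty\le n$ with probability $1-o(1)$, such as a discrete Gaussian of width $\Theta(\sqrt n)$. Given a uniform $A\in\mathbb Z_q^{n\times\lfloor n/2\rfloor}$, we must distinguish $t=As+e$, for uniform $s$, from a uniform $t$. We say that *LWE requires time $2^{n^\alpha}$* if, for some such choice of parameters, no randomized algorithm running in that time does so with error at most $1/3$ for all large $n$. We know of no algorithm that achieves any constant $\alpha<1$.

LWE reduces to $\mathrm{GapCVP}_q$ by padding $A$ with zero columns and taking $B=n$. Indeed, a uniform $t$ fails to be far with probability at most $q^{n/2}(2n^{12}+1)^n/q^n=o(1)$.

We now describe how our formulas express linear constraints. Put $k=\lceil\sqrt n\rceil$ and $Q=q^k$. The unknowns over $\mathbb Z_q$ are grouped into *blocks* of at most $k$ coordinates. For each block $\beta$ and each of its at most $Q$ possible values $\sigma$, a Boolean variable $X_{\beta,\sigma}$ indicates that $\beta$ has value $\sigma$. The *block axioms* are
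$$\bigvee_\sigma X_{\beta,\sigma}\qquad\text{and}\qquad\neg X_{\beta,\sigma}\vee\neg X_{\beta,\sigma'}\quad(\sigma\ne\sigma').$$

**Definition 6 (Approximate congruence)** *An* approximate congruence *$E$ is a constraint $|c+\sum_\beta f_\beta(v_\beta)|\le\rho$, where $v_\beta$ is the value of block $\beta$, each $f_\beta$ is a $\mathbb Z_q$-linear form, $c\in\mathbb Z_q$, and $\rho\ge0$. Its* support *$S$ is the set of blocks with $f_\beta\ne0$. It is encoded by one clause*
$$\bigvee_{\beta\in S}\ \bigvee_{\sigma:\,f_\beta(\sigma)\ne a_\beta}X_{\beta,\sigma}$$
*for each $a\in\mathbb Z_q^S$ with $|c+\sum_\beta a_\beta|>\rho$. The* sum *of two approximate congruences is obtained by adding their constants, their forms, and their bounds.*

Given the block axioms, the clause for $a$ says that the forms do not take exactly the values $a$. So the clauses hold if and only if $E$ does. Negating $c$ and all the $f_\beta$ leaves the set of clauses unchanged. If $S$ is empty and $|c|>\rho$, then the encoding is the empty clause.

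Splitting a sum into $\sqrt n$ groups of $\sqrt n$ terms is the familiar device behind depth-three circuits for parity. Here it lets resolution add congruences.

**Lemma 7** *Suppose that the supports of $E$ and $E'$ together contain at most $W$ blocks. Then all clauses of their sum can be derived from their clauses and the block axioms in size $O(q^{3W}(W+1)Q^3)$.*

**Proof:** Let $E$ and $E'$ have data $(c,f,\rho)$ and $(c',f',\rho')$, and number the blocks in the union of their supports $1,\dots,u$. Fix a clause $C$ of the sum, and let $g$ be the tuple that it excludes. For $0\le i\le u$ and $a,a'\in\mathbb Z_q^i$, put
$$\Gamma_i(a,a')=\bigvee_{j\le i}\ \bigvee_{\sigma:\,(f_j(\sigma),f'_j(\sigma))\ne(a_j,a'_j)}X_{j,\sigma}.$$
We derive every clause $C\vee\Gamma_i(a,a')$ by downward induction on $i$. The case $i=0$ is $C$ itself.

Let $i=u$. Suppose first that for some $j$, either no $\sigma$ attains the pair $(a_j,a_j')$, or $j$ is in the support of the sum and $a_j+a'_j\ne g_j$. Then $C\vee\Gamma_u(a,a')$ contains every variable of block $j$, so it is a weakening of a block axiom.

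Otherwise, $a$ and $a'$ vanish outside the supports of $E$ and $E'$ respectively, and $\sum_j(a_j+a'_j)=\sum_jg_j$. Since $|c+c'+\sum_jg_j|>\rho+\rho'$, we have $|c+\sum_ja_j|>\rho$ or $|c'+\sum_ja'_j|>\rho'$. So $\Gamma_u(a,a')$ contains a clause of $E$ or of $E'$, and weakening again suffices.

For the inductive step, let $H=C\vee\Gamma_{i-1}(a,a')$. For each $p\in\mathbb Z_q^2$ we have derived $H\vee Y_p$, where $Y_p$ is the disjunction of those $X_{i,\sigma}$ with $(f_i(\sigma),f'_i(\sigma))\ne p$. Take any $\sigma$ such that $X_{i,\sigma}$ is not in $H$, and let $p=(f_i(\sigma),f_i'(\sigma))$. Then $X_{i,\sigma}$ is not in $Y_p$. We remove the literals of $Y_p\setminus H$ by cuts with the axioms $\neg X_{i,\sigma}\vee\neg X_{i,\sigma'}$, and obtain $H\vee\neg X_{i,\sigma}$, weakening if necessary. Cutting all these clauses against $\bigvee_\sigma X_{i,\sigma}$ gives a subclause of $H$. This takes $O(Q^2)$ steps.

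There are at most $q^W$ choices of $C$ and $2q^{2W}$ choices of $(i,a,a')$. Each clause has at most $WQ+1$ literals. ■

## 3 Non-automatizability of resolution under independent masking

We begin by defining the query and refuting it on far instances. Fix an instance $(A,t,B)$ and a hiding rate $h=1-\mu\ge1/n$. Throughout, $n$ is sufficiently large. Put
$$L=14n^3,\qquad R=n^2LB,\qquad K=\lceil4k/h\rceil.$$

Identify $\mathbb Z_q^k$ with the field $\mathbb F$ of order $Q$, as a vector space over $\mathbb Z_q$. Pad $A$ with zero columns until it has $k^2$ columns, so that it acts on $\mathbb F^k$. Let $G:\mathbb F^K\to\mathbb F^k$ be given by a Vandermonde matrix with distinct nodes, which exists since $K\le Q$. Any $k$ columns of $G$ are linearly independent.

The unknowns are *intermediate points* $z_1,\dots,z_L\in\mathbb Z_q^n$, each divided into at most $k$ blocks, and *link witnesses* $r_1,\dots,r_{L+1}\in\mathbb F^K$, each consisting of $K$ blocks. Set $z_0=t$ and $z_{L+1}=0$. For $1\le j\le L+1$, *link $j$* consists of the $n$ approximate congruences
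$$|(z_{j-1}-z_j-AGr_j)_i|\le R_j\qquad(1\le i\le n),\tag{2}$$
where $R_j=R$ for $j\le L$ and $R_{L+1}=LR+B$. The query $\varphi$ consists of the block axioms and the clauses of all the links. A link involves at most $2k+K$ blocks, so $\varphi$ has size $q^{O(K)}$ and can be written down in time $q^{O(K)}$.

**Lemma 8** *If the instance is far, then $\varphi$ has a resolution refutation of size $q^{O(K)}$.*

**Proof:** Take $w$ as in (1), and note that $\|w\|_1<q$ because $|w\cdot t|\le q/2$. Start from the congruence $|0|\le0$, which has no clauses, and process the links in order. At link $j$, for each $i$, use Lemma 7 to add the $i$th congruence of (2) a total of $w_i$ times if $w_i\ge0$. If $w_i<0$, add it $-w_i$ times with its constant and forms negated.

Since $w^{\mathsf T}A\equiv0$, the terms in $r_j$ cancel once link $j$ is complete. The running sum is then
$$|w\cdot t-w\cdot z_j|\le\|w\|_1(R_1+\dots+R_j).$$
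Hence, while we process link $j$, all supports lie within the at most $2k+K$ blocks of $z_{j-1}$, $z_j$, and $r_j$. There are at most $(L+1)q$ additions, each of size $q^{O(K)}$.

The final congruence has empty support and reads $|w\cdot t|\le\|w\|_1(2LR+B)$. Since $2LR+B\le393n^8B$, it is false by (1). Its encoding is therefore the empty clause. ■

It remains to simulate the examples, which we do in two stages. First we show that a mask rarely reveals whether a single link has a correct witness. Then we amplify this weak guarantee.

The first stage is the privacy of a ramp secret sharing scheme [8]. Some extra care is needed, because the revealed zeros of a block carry information even when its one is hidden.

**Lemma 9** *Fix $s\in\mathbb F^k$. Consider the Boolean encoding of $r\in\mathbb F^K$, masked by $M_\mu$. Its distribution when $r$ is uniform on $G^{-1}(s)$ is within distance $2^{-k/5}$ of its distribution when $r$ is uniform on $\mathbb F^K$.*

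**Proof:** Let $I$ be the set of blocks whose true variable is masked. In both experiments $I$ is independent of $r$, and contains each block independently with probability $h$. Since $hK\ge4k$, a Chernoff bound gives $\Pr[|I|<2k]\le e^{-k/2}$.

Fix $I$ with $\ell=|I|\ge2k$. In both experiments any $K-k$ coordinates of $r$ are jointly uniform, because the other $k$ columns of $G$ are independent. In particular, the values and masks of the blocks outside $I$ have the same distribution in both, and we condition on them. Any $\ell-k\ge\ell/2$ coordinates in $I$ are then still jointly uniform. So in either experiment, two independent copies $r,r'$ from the conditional distribution satisfy
$$\Pr[r_U=r'_U]\le Q^{-|U|/2}\qquad\text{for every }U\subseteq I.$$

What we see of a block $i\in I$ is determined by the set $S_i\subseteq\mathbb F$ of values whose variables are masked. Let $\Pi$ be the distribution that puts each value into each $S_i$ independently with probability $h$. In either experiment, the density of $(S_i)_{i\in I}$ with respect to $\Pi$ is
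$$p(S)=\mathbb E_r\prod_{i\in I}\frac{\mathbf 1[r_i\in S_i]}{h}.$$
Therefore
$$\begin{aligned}\mathbb E_\Pi\,p^2&=\mathbb E_{r,r'}\prod_{i\in I}\Big(1+(h^{-1}-1)\mathbf 1[r_i=r'_i]\Big)\\&\le\sum_{U\subseteq I}\big(h\sqrt Q\big)^{-|U|}\ \le\ \Big(1+\frac1{h\sqrt Q}\Big)^K\ \le\ 1+\frac{2K}{h\sqrt Q}.\end{aligned}$$
The last step holds because $K/h$ is polynomial in $n$ and $Q\ge2^k$. By Cauchy–Schwarz, each experiment is within distance $\frac12(2K/h)^{1/2}Q^{-1/4}$ of $\Pi$. The total distance is thus at most $e^{-k/2}+(2K/h)^{1/2}Q^{-1/4}\le2^{-k/5}$. ■

This error is too large to use directly, since the algorithm may draw many more than $2^{k/5}$ examples. For the second stage, we construct two distributions on the set $J$ of links to be broken. One is never empty and the other is almost always empty, yet they cannot be told apart from weak evidence about each link. The weights are a version of the dual polynomial for OR of Špalek [26] (see also [12]). We include the calculation for completeness.

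**Lemma 10** *There are distributions $P_0,P_1$ on subsets $J\subseteq[L]$, with $P_0$ samplable in time polynomial in $n$, that have the following properties.*

1. *$P_0(\emptyset)=0$ and $P_1(\emptyset)\ge1-\frac1{2n}$.*
2. *For each $j\in[L]$, let $V_j$ and $V'_j$ be distributions at distance at most $\eta\le\frac1{4L}$. Draw $J$, and then output independent samples from $V'_j$ for $j\in J$ and from $V_j$ for $j\notin J$. The output distributions for $J\sim P_0$ and $J\sim P_1$ are at distance at most $(2L\eta)^n$.*

**Proof:** Put $c=14n$ and $Z=\{0,1\}\cup\{cj^2:1\le j\le n\}$. This set has $n+2$ elements, and the largest is $L$. For $m\in Z$, let
$$\omega(m)=\prod_{m'\in Z\setminus\{m\}}\frac1{m'-m}.$$
For a polynomial $p$, the sum $\sum_m\omega(m)p(m)$ is, up to sign, the coefficient of degree $n+1$ in the Lagrange interpolant of $p$ on $Z$. So it vanishes when $\deg p\le n$. In particular, the positive and negative parts of $\omega$ have equal mass. Draw $m$ from the normalized negative part for $P_0$, and from the normalized positive part for $P_1$. In both cases, let $J$ be a uniform subset of size $m$.

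We have $\omega(0)=c^{-n}(n!)^{-2}>0$, so $P_0(\emptyset)=0$. For $1\le j\le n$,
$$\prod_{i\in[n]\setminus\{j\}}|i^2-j^2|=\frac{(n-j)!\,(n+j)!}{2j^2},$$
and hence
$$\frac{|\omega(cj^2)|}{\omega(0)}=\frac2{cj^2-1}\cdot\frac{(n!)^2}{(n-j)!\,(n+j)!}\le\frac4{cj^2}.$$
These ratios sum to at most $7/c$. Since $\omega(1)<0$, we get $P_1(\emptyset)\ge1/(1+7/c)\ge1-\frac1{2n}$.

For the second property, put $\Delta_j=V'_j-V_j$, so that $\|\Delta_j\|_1\le2\eta$. Expanding the product, the output distribution for $J\sim P_b$ is
$$\sum_{S\subseteq[L]}\Pr_{J\sim P_b}[S\subseteq J]\ \bigotimes_{j\in S}\Delta_j\otimes\bigotimes_{j\notin S}V_j.$$
Given $|J|=m$, the probability that $S\subseteq J$ is $\binom m{|S|}/\binom L{|S|}$, a polynomial in $m$ of degree $|S|$. So the terms with $|S|\le n$ agree for $b=0$ and $b=1$. The remaining terms differ in $\ell_1$ norm by at most $\sum_{i>n}(2L\eta)^i\le(2L\eta)^n$. ■

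We can now state the reduction. It is unconditional.

**Theorem 11** *Let $n$ be sufficiently large and $h=1-\mu\ge1/n$. There is a bound $N=q^{O(\sqrt n/h)}$ such that, given an instance of $\mathrm{GapCVP}_q$, we can in time $N^{O(1)}$ construct a CNF $\varphi$ of size at most $N$ and sample from a distribution $D_0$ with the following properties.*

1. *If the instance is far, then $\varphi$ has a resolution refutation of size at most $N$.*
2. *If the instance is close, then $\varphi$ is $(1-1/n)$-valid under some distribution $D_1$ such that $M_\mu(D_0)$ and $M_\mu(D_1)$ are at distance at most $2^{-n^{3/2}/6}$.*

**Proof:** The first property is Lemma 8. Let $\mathcal B=\{-R,\dots,R\}^n\subset\mathbb Z^n$. We sample $D_0$ as follows.

- Draw $J\sim P_0$, and let $j^*$ be its least element.
- For $j\in[L]$, draw $\tilde s_j\in\mathbb F^k$ and $\tilde u_j\in\mathcal B$ uniformly and independently.
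- For $j\in[L]$, put $z_j=z_{j-1}-A\tilde s_j-\tilde u_j-\mathbf 1[j=j^*]\,t$.
- For $j\in[L]\setminus J$, draw $r_j$ uniformly from $G^{-1}(\tilde s_j)$. For $j\in J$, draw $r_j$ uniformly from $\mathbb F^K$.
- Draw $r_{L+1}$ uniformly from $G^{-1}(-\sum_j\tilde s_j)$, and output the Boolean encoding of all the $z_j$ and $r_j$.

This procedure uses only the instance.

Now suppose that $t=As^*+e$, where $e$ is an integer vector with entries in $[-B,B]$. For $s\in(\mathbb F^k)^L$, $u\in(\mathbb Z^n)^L$, and any $J\subseteq[L]$, define a distribution $\Psi(s,u,J)$ on assignments. It sets $z_j=z_{j-1}-As_j-u_j$ for $j\in[L]$, and draws the link witnesses independently and uniformly from the following sets:
$$r_j\in G^{-1}(s_j)\ \ (j\in[L]\setminus J),\qquad r_j\in\mathbb F^K\ \ (j\in J),\qquad r_{L+1}\in G^{-1}\Big(s^*-\sum_js_j\Big).$$

In the sampler for $D_0$, substitute
$$s_j=\tilde s_j+\mathbf 1[j=j^*]\,s^*,\qquad u_j=\tilde u_j+\mathbf 1[j=j^*]\,e.$$
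Since $j^*\in J$, we have $s_j=\tilde s_j$ for all $j\notin J$. So, given $(s,u,J)$, the output of the sampler has distribution $\Psi(s,u,J)$. Here $s$ is uniform and independent of $(u,J)$. Given $J$, the vector $u$ is uniform on the translate of $\mathcal B^L$ by $e$ in position $j^*$.

All of these translates contain the set $\mathcal C=(\mathcal B\cap(\mathcal B+e))^L$. Thus, whatever $J$ is, the event $u\in\mathcal C$ has probability
$$\lambda=\frac{|\mathcal C|}{|\mathcal B|^L}\ge\Big(1-\frac B{2R+1}\Big)^{nL}\ge1-\frac1{2n}.$$
Conditioned on this event, $s$, $u$, and $J$ are independent, $u$ is uniform on $\mathcal C$, and $J$ still has distribution $P_0$.

For $b\in\{0,1\}$, let $\Psi_b$ be the mixture of the $\Psi(s,u,J)$ over independent choices of a uniform $s$, a uniform $u\in\mathcal C$, and $J\sim P_b$. We have shown that
$$D_0=\lambda\Psi_0+(1-\lambda)D'$$
for some distribution $D'$. Define
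$$D_1=\lambda\Psi_1+(1-\lambda)D'.$$

If $u\in\mathcal C$ and $J=\emptyset$, then every assignment drawn from $\Psi(s,u,J)$ satisfies $\varphi$. Indeed, for $j\le L$ we have $z_{j-1}-z_j-AGr_j=u_j\in\mathcal B$. For the last link,
$$z_L-AGr_{L+1}=e-\sum_ju_j,$$
which has norm at most $B+LR$. So $\varphi$ holds under $D_1$ with probability at least $\lambda P_1(\emptyset)\ge1-1/n$.

Finally, fix $s$ and $u$. The masked encodings of $z_1,\dots,z_L$ and $r_{L+1}$ are then independent of $J$ and of the rest of the example. Given $J$, the masked encodings of $r_1,\dots,r_L$ are independent. The $j$th has one of two distributions, according to whether $j\in J$, and by Lemma 9 these are at distance at most $2^{-k/5}$. By Lemma 10, replacing $P_0$ with $P_1$ changes the distribution of the masked example by at most
$$\big(2L\cdot2^{-k/5}\big)^n\le2^{-nk/6}\le2^{-n^{3/2}/6}.$$
Averaging over $s$ and $u$ gives the same bound for $M_\mu(\Psi_0)$ and $M_\mu(\Psi_1)$, and hence for $M_\mu(D_0)$ and $M_\mu(D_1)$. ■

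Here we have treated draws with rational probabilities as exact. For constant $\mu$ and polynomial $q$, implementing each draw with fair coins to accuracy $2^{-n^2}$ adds only $o(1)$ to the error below.

**Theorem 12** *Fix constants $\mu,\epsilon\in(0,1)$, and suppose that resolution is PAC-automatizable under $M_\mu$, for all distributions, in time $T(N)$. Then for polynomially bounded prime $q$, there is a randomized algorithm for $\mathrm{GapCVP}_q$, and hence for LWE, that has error at most $1/10+o(1)$ and runs in time $T(N)\cdot N^{O(1)}$, where $N=2^{O(\sqrt n\log n)}$.*

**Proof:** Construct $\varphi$ and $N$ as in Theorem 11. Run the assumed algorithm, answering its requests for examples with samples from $M_\mu(D_0)$. Report "close" if it accepts and "far" if it rejects. If it has not halted after $q^n$ steps, stop it and solve the instance by trying all $s\in\mathbb Z_q^n$. In that case $T(N)\ge q^n$, so the time bound holds either way.

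If the instance is far, then the examples come from an actual distribution and $\varphi$ has a refutation of size at most $N$. We therefore err with probability at most $1/10$.

If the instance is close, then $\varphi$ is $(\epsilon+\gamma)$-valid under $D_1$, since $1-1/n\ge\epsilon+\gamma$. Given examples from $M_\mu(D_1)$, the algorithm would reject with probability at most $1/10$. We supply at most $q^n$ examples, so using $M_\mu(D_0)$ instead changes this probability by at most $q^n2^{-n^{3/2}/6}=o(1)$. ■

**Corollary 13** *Suppose that LWE requires time $2^{n^\alpha}$ for some $\alpha>1/2$. Then for all constants $\mu,\epsilon\in(0,1)$ and $c<2\alpha$, resolution is not PAC-automatizable under $M_\mu$, for all distributions, in time $2^{O(\log^cN)}$. In particular, it is not PAC-automatizable in polynomial time.*

**Proof:** We may assume that $c\ge1$. Theorem 12 would then solve LWE in time $2^{O(n^{c/2}\log^cn)}$, which is less than $2^{n^\alpha}$ for large $n$. ■

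It is enough to assume the same hardness for $\mathrm{GapCVP}_q$ in the worst case. Also, the reduction uses only the existence of a short refutation of a CNF. So the corollary extends to every proof system that polynomially simulates resolution, including $k$-DNF resolution, cutting planes, and polynomial calculus with resolution.

## 4 Discussion and directions for future work

The distribution $D_1$ falsifies the query with small probability, whereas the parity encoding of [18] keeps its queries perfectly valid. For CNF queries, some such loss is unavoidable. For constant $\mu$, the algorithm of Moitra and Saks [23] estimates the probability of every string under $D$ to within $\xi$ from $M_\mu(D)$, in time polynomial in $1/\xi$ and the number of variables. Applied to the variables of one clause, it estimates the probability that the clause is false. An unsatisfiable CNF with $m$ clauses has a clause that is false with probability at least $1/m$. So unsatisfiable CNFs can be distinguished from $(1-\frac1{2m})$-valid ones in polynomial time, with no reference to proofs. By contrast, under our assumption the problem is already hard at validity $1-1/n$, where $n$ is polylogarithmic in $N$.

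Juba also asked whether interpolation characterizes PAC-automatizability [18]. Resolution has feasible interpolation [21], so under our assumption that property does not suffice for polynomial-time PAC-automatizability over arbitrary distributions, even with independent masking. Our distributions are not affine, and we draw no conclusion about the affine version of the question.

The main remaining question is whether resolution is PAC-automatizable in quasipolynomial time for all distributions. If LWE requires time $2^{n^\alpha}$ for every $\alpha<1$, then Corollary 13 excludes every exponent $c<2$. An extension of the $2^{O(\log^2N)}$-time algorithm of [19] to all distributions would then have the optimal exponent. The limit on our exponent comes from Lemma 7, which pays both for the number of blocks and for their length. The simulation of examples has room to spare. A stronger lower bound along these lines would need a re-randomizable hard problem whose certificates resolution can check more cheaply.

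## References

[1] Michael Alekhnovich and Alexander A. Razborov. Resolution is not automatizable unless W[P] is tractable. *SIAM J. Comput.*, 38(4):1347–1363, 2008.

[2] Noel Arteche. Resolution lower bounds versus the weak pigeonhole principle. arXiv:2612.22676, 2026.

[3] Noel Arteche, Gaia Carenini, and Matthew Gray. Quantum automating $TC^0$-Frege is LWE-hard. In *Proc. 39th CCC*, 2024.

[4] Albert Atserias and María Luisa Bonet. On the automatizability of resolution and related propositional proof systems. *Inform. Comput.*, 189(2):182–201, 2004.

[5] Albert Atserias and Elitza Maneva. Mean-payoff games and propositional proofs. *Inform. Comput.*, 209(4):664–691, 2011.

[6] Albert Atserias and Moritz Müller. Automating resolution is NP-hard. *J. ACM*, 67(5), 2020.

[7] Arnold Beckmann, Pavel Pudlák, and Neil Thapen. Parity games and propositional proofs. *ACM Trans. Comput. Logic*, 15(2), 2014.

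[8] G. R. Blakley and Catherine Meadows. Security of ramp schemes. In *Proc. CRYPTO*, 1984.

[9] Andrej Bogdanov, Yuval Ishai, Emanuele Viola, and Christopher Williamson. Bounded indistinguishability and the complexity of recovering secrets. In *Proc. CRYPTO*, 2016.

[10] María Luisa Bonet, Carlos Domingo, Ricard Gavaldà, Alexis Maciel, and Toniann Pitassi. Non-automatizability of bounded-depth Frege proofs. *Comput. Complex.*, 13:47–68, 2004.

[11] María Luisa Bonet, Toniann Pitassi, and Ran Raz. On interpolation and automatization for Frege systems. *SIAM J. Comput.*, 29(6):1939–1967, 2000.

[12] Mark Bun and Justin Thaler. Dual lower bounds for approximate degree and Markov–Bernstein inequalities. *Inform. Comput.*, 243:2–25, 2015.

[13] Scott E. Decatur and Rosario Gennaro. On learning from noisy and incomplete examples. In *Proc. 8th COLT*, pages 353–360, 1995.

[14] Oded Goldreich and Shafi Goldwasser. On the limits of nonapproximability of lattice problems. *J. Comput. Syst. Sci.*, 60(3):540–563, 2000.

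[15] Johan Håstad. Dual vectors and lower bounds for the nearest lattice point problem. *Combinatorica*, 8(1):75–81, 1988.

[16] Yuval Ishai, Amit Sahai, and David Wagner. Private circuits: Securing hardware against probing attacks. In *Proc. CRYPTO*, pages 463–481, 2003.

[17] Brendan Juba. Implicit learning of common sense for reasoning. In *Proc. 23rd IJCAI*, 2013.

[18] Brendan Juba. On non-automatizability in PAC-Semantics. Manuscript, June 2013.

[19] Brendan Juba. PAC quasi-automatizability of resolution over restricted distributions. arXiv:1304.4633, 2013.

[20] Roni Khardon and Dan Roth. Learning to reason. *J. ACM*, 44(5):697–725, 1997.

[21] Jan Krajíček. Interpolation theorems, lower bounds for proof systems, and independence results for bounded arithmetic. *J. Symbolic Logic*, 62(2):457–486, 1997.

[22] Daniele Micciancio and Salil Vadhan. Statistical zero-knowledge proofs with efficient provers: Lattice problems and more. In *Proc. CRYPTO*, 2003.

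[23] Ankur Moitra and Michael Saks. A polynomial time algorithm for lossy population recovery. In *Proc. 54th FOCS*, 2013.

[24] Noam Nisan and Mario Szegedy. On the degree of Boolean functions as real polynomials. *Comput. Complex.*, 4:301–313, 1994.

[25] Oded Regev. On lattices, learning with errors, random linear codes, and cryptography. *J. ACM*, 56(6), 2009.

[26] Robert Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.

[27] Leslie G. Valiant. Robust logics. *Artificial Intelligence*, 117:231–253, 2000.
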